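# Multiplicative Weights with a Clock: Selecting Nash Equilibria without Game Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori et al. (2022) train a policy to choose the learning rates of multiplicative weights in bimatrix games, and find that its success depends on observing the game signature. Their policies may not depend on time. We ask what a policy can do if it observes the time and nothing else, and show that it can decide *which* Nash equilibrium is reached. Consider a rule that selects an equilibrium of each generic bimatrix game from its best-response structure. We seek one random sequence of learning rates, common to all games of all sizes, under which plain multiplicative weights converges almost surely to the selected equilibrium from every interior non-equilibrium start. We prove that such a sequence exists if and only if the rule ignores the labels of actions and is a pointwise limit of continuous maps. A deterministic sequence achieves the same for almost every game and start. The rates take both signs, and they must: on an open set of $3\times3$ games, no bounded nonnegative rates guarantee convergence, even with full knowledge of the game.

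## 1. Introduction

The last iterate of the Multiplicative Weights Update (MWU) often fails to reach a Nash equilibrium (NE). It is repelled by interior equilibria of zero-sum games (Bailey and Piliouras, 2018), and in continuous time only strict equilibria can be asymptotically stable (Vlatakis-Gkaragkounis et al., 2020). The usual remedies depend on the type of game. Optimism has opposite effects in zero-sum and cooperative games (Cheung and Piliouras, 2020), and it leaves the mixed equilibrium of a coordination game unstable for every pair of constant positive rates (Hadiji and Sachs, 2026).

Vadori et al. (2022) therefore let a reinforcement learning policy choose each player's coefficients, of either sign, in an update rule (CMWU) that contains MWU. The policy observes the trajectory and the *game signature*, a summary of the game's type. In their ablation, hiding the signature removes the benefit of learning. They also exclude any explicit dependence on time. We exchange these two inputs and ask: ***which equilibria can be learnt by a policy that sees only a clock?*** Such a policy must apply the same two numbers to every game at every step. We show that it can nevertheless impose essentially any equilibrium selection rule on all generic games at once.

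The closest result is that of Shugart and Altschuler (2025). They prove that time-varying, asymmetric and sometimes negative step sizes make gradient descent-ascent converge on unconstrained convex-concave problems. We borrow their idea that cancelling steps produce a Hessian term by finite differences. Our setting is constrained and general-sum, so there is no convexity to exploit and there may be many isolated equilibria.

Other positive results use feedback or change the algorithm. WoLF adapts its rates to payoffs and converges in $2\times2$ games (Bowling and Veloso, 2002). Higher-order gradient play avoids the impossibility theorem of Hart and Mas-Colell (2003) locally, with parameters chosen for the game (Toonsi and Shamma, 2023). Regret testing converges in generic games by testing and resampling strategies (Germano and Lugosi, 2007). Globally convergent dynamics can be built from knowledge of the equilibria (Biggar et al., 2026), and an informed player can steer learners through its own strategy (Zhang et al., 2026).

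Our method starts from ensemble control, in which one input drives a family of systems through Lie brackets (Li and Khaneja, 2009; Agrachev et al., 2016). The criterion of Agrachev et al. assumes a common starting point and brackets that span a dense space of functions of the parameter. Both assumptions fail here, so the main work is to find out what the brackets of MWU can express.

**Contributions.** **(1)** Among selection rules based on best responses, we characterize those that a clock can implement (Theorem 2.6). For example, one policy makes MWU converge in every generic game, and makes it converge to the completely mixed equilibrium whenever there is one. **(2)** For any distribution over generic games and starts, a deterministic schedule suffices (Corollary 2.7). **(3)** Policies that see everything but use bounded nonnegative rates fail on an open set of games (Theorem 4.1). Our positive results are existence theorems and give no rate of convergence. They leave room for the signature to matter for speed, as it does experimentally.

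## 2. Clock Policies and Equilibrium Selection

**Setting and notations.** A game is a pair $(A,B)$ of $n\times m$ matrices, $n,m\ge2$, with payoffs $x^TAy$ and $x^TBy$. We write interior strategies as $x=\sigma(p)$, $y=\sigma(q)$, where $\sigma$ is the softmax. Its Jacobian is $S(q)=\operatorname{diag}(y)-yy^T$. MWU with rates $h_1^t,h_2^t\in\mathbb R$ is

$$p^{t+1}=p^t+h_1^tAy^t,\qquad q^{t+1}=q^t+h_2^tB^Tx^t. \tag{1}$$

This is CMWU with zero Hessian coefficients.

An *instance* is a tuple $\zeta=(A,B,p,q)$. Instances of all sizes form a disjoint union of Euclidean spaces. An instance is *resting* if $Ay$ and $B^Tx$ are constant vectors, that is, if $(x,y)$ is a NE. No rates can move such a profile.

A *schedule* is a finite or infinite sequence of pairs of rates. A *clock policy* is a random infinite schedule, shared by the players, whose law does not depend on the instance.

A *signed strategy* is a real vector whose entries sum to one. We put $\mathrm{BR}_1(w)=\arg\max_i[Aw]_i$ and $\mathrm{BR}_2(z)=\arg\max_j[B^Tz]_j$. The space of vectors supported on $J$ with zero sum is $\mathcal Z_J$. The number of *ties* of a vector is its length minus its number of distinct entries.

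**Key insights.** **(1)** Commutators of small steps are derivatives of an analytic curve, so their linear combinations can imitate the effect of a very large step without taking it. This turns the softmax into an exact best response. **(2)** Comparing two best responses gives a conditional instruction. One schedule can then act differently on different games, although nobody observes the result of the comparison. **(3)** Alternating steps preserve volume, but a simultaneous step yields a Hessian term, which we shape into a contraction.

**Definition 2.1 (generic game).** A game is generic if both $M=A$ and $M=B^T$ satisfy:

- (G1) for every $w\ne0$, the vector $Mw$ has fewer than $|\operatorname{supp}w|$ ties;
- (G2) the difference of any two distinct columns of $M$ has no ties.

**Lemma 2.2 (structure of generic games).** Conditions (G1) and (G2) define an open set of matrices of full measure. In a generic game the following hold, as do their analogues for the other player.

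(a) If $w$ is a signed strategy and $i\in\mathrm{BR}_1(w)$, then $i$ is the only best response to some signed strategies that are arbitrarily close to $w$ and supported in $\operatorname{supp}w$.

(b) If $(x^*,y^*)$ is a NE with supports $I,J$, then $|I|=|J|$, $\mathrm{BR}_1(y^*)=I$, and $v\mapsto[Av]_I$ is an isomorphism from $\mathcal Z_J$ to $\mathbb R^I/\mathbb R\mathbf 1$.

The conditions concern $A$ and $B$ separately, so almost every zero-sum, cooperative, symmetric or antisymmetric game is generic too. Part (b) gives quasi-strictness and a form of the weak invertibility of Vadori et al. It shows that a NE is determined by its supports, through a nonsingular linear system.

**Definition 2.3 (isomorphism).** The rationalizable actions of a game form the largest pair of sets $(R,C)$ such that every row in $R$ is a best response to a mixed strategy on $C$, and every column in $C$ to one on $R$. An isomorphism between two games is a pair of bijections $R\to R'$, $C\to C'$ preserving best responses to mixed strategies on these sets.

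**Definition 2.4 (selection rule).** A rule $f$ assigns a NE to every generic game. It is

- *strategic* if every order-preserving isomorphism carries the selected equilibrium to the selected equilibrium;
- *label-free* if it commutes with permutations of rows and of columns;
- *Baire one* if, for each size, it is a pointwise limit of continuous maps into $\mathbb R^{n+m}$.

A clock policy *implements* $f$ if, from every non-resting instance with a generic game, the iterates (1) converge almost surely to $f(A,B)$.

A strategic rule depends only on the best responses that remain after iterated deletion of strictly dominated actions. Invariance requirements of this kind are standard in equilibrium selection (Harsanyi and Selten, 1988). A rule that is strategic and label-free respects all isomorphisms.

**Proposition 2.5 (an example).** There is a strategic, label-free, Baire one rule that selects the completely mixed NE whenever one exists.

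**Theorem 2.6 (selection by a clock).** A strategic rule can be implemented by a clock policy if and only if it is label-free and Baire one. In that case, for any $\eta>0$, the rates can be taken in $[-\eta,\eta]$ and tending to zero.

**Corollary 2.7 (deterministic schedules).** Let $f$ be a strategic, label-free Borel rule. Let $\mu$ be any $\sigma$-finite measure on non-resting instances with generic games. There is a deterministic schedule under which (1) converges to $f(A,B)$ from $\mu$-almost every instance.

For example, a single sequence serves Lebesgue-almost every instance of every size, together with all rational generic games from all rational interior non-equilibrium strategies.

## 3. Steering Many Games with One Schedule

We first identify vector fields that a schedule can imitate, and then combine them into one that leads to the selected equilibrium. Proofs are in Appendix B.

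### 3.1 Trackable fields

Fields act on $(p,q)$ and leave the game fixed. We write $e^{tV}$ for the flow of $V$, and $[U,V]=DV\,U-DU\,V$, with derivatives taken in $(p,q)$.

**Definition 3.1 (trackable field).** A smooth field $V$ on an open set $O$ of instances is trackable if the following holds. Let $T\in\mathbb R$ and $\eta>0$, and let $K\subset O$ be a compact set from which the flow exists up to time $T$. Then there is one finite schedule with rates in $[-\eta,\eta]$ that, from every $\zeta\in K$, ends within $\eta$ of $e^{TV}\zeta$ and keeps all iterates within $\eta$ of the flow line from $\zeta$ to $e^{TV}\zeta$.

**Lemma 3.2 (closure properties).**

(a) The trackable fields on $O$ form a Lie algebra. It contains every smooth field that its members approximate uniformly on each compact subset of $O$.

(b) The fields $X=(Ay,0)$, $Y=(0,B^Tx)$ and $Z=(AS(q)B^Tx,0)$ are trackable.

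(c) Let $U$ and $V_0$ be trackable, and let $(V_t)_{t\in\mathbb R}$ be a smooth family with $\partial_tV_t=[U,V_t]$. If $t\mapsto V_t|_K$ is real analytic in the uniform norm for every compact $K\subset O$, then every $V_t$ is trackable.

Part (a) is the classical method of Lie extensions (see Agrachev et al., 2016). We include a proof because we need control of the intermediate iterates.

### 3.2 Reading the game from best responses

We now hold $q$ fixed and treat $\omega=(A,B,q)$ as a parameter. Let $\nu$ be a probability distribution of $\omega$ under which, almost surely, the game is generic and $Ay$ has no ties.

**Definition 3.3 (formulas).** Consider functions of $\omega$ defined on open sets of $\nu$-measure one. Let $\mathcal X,\mathcal Y$ be the smallest classes of such functions that are closed under affine combinations with constant coefficients and satisfy:

- (R1) $\sigma(q+B^Tz)\in\mathcal Y$ for every $z\in\operatorname{span}\mathcal X$, including $z=0$;
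- (R2) if $w\in\mathcal Y$ and $Aw$ almost surely has no ties, then the basis vector $e_{\mathrm{BR}_1(w)}$, defined where $Aw$ has no ties, belongs to $\mathcal X$.

Members of $\mathcal X$ are locally constant and members of $\mathcal Y$ are smooth. All their values are signed strategies.

**Lemma 3.4 (formulas are trackable).** Let $w\in\operatorname{span}\mathcal Y$ and $z\in\operatorname{span}\mathcal X$. The fields with $\dot q=0$ and

$$\dot p=Aw\qquad\text{or}\qquad \dot p=AS(q+B^Tz)B^T\sigma(p+Aw) \tag{2}$$

are trackable on $\{\omega\in O,\ p\in\mathbb R^n\}$, for some open $O$ with $\nu(O)=1$.

Regard these fields as random continuous functions of $p$, with the topology of locally uniform convergence. Let $\mathcal W$ be the closure of their linear span under convergence in $\nu$-probability.

Fix a strategic, label-free Borel rule $f$, and write $f(A,B)=(x^*,y^*)$, with supports $I,J$. If $|I|\ge2$, Lemma 2.2(b) gives for each $i\in I$ a unique unit vector $v_i\in\mathcal Z_J$ such that $[Av_i]_I$ equals a constant vector plus $\lambda_ie_i$, with $\lambda_i>0$.

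**Proposition 3.5 (the selection field).** There is a measurable choice of a row $o\in I$ such that, for every constant $\kappa$, the space $\mathcal W$ contains

$$V(p)=\kappa Ay^*+\sum_{i\in I\setminus\{o\}}\left(\frac{x_i^*}{x_i^*+x_o^*}-\frac{x_i}{x_i+x_o}\right)Av_i. \tag{3}$$

The first term removes the rows outside $I$, and the second corrects the proportions inside $I$. Although (3) is written in terms of the equilibrium, it is approximated using coefficients that are the same for all games.

### 3.3 From fields to last-iterate convergence

The assumption that $Ay$ has no ties can always be arranged.

**Lemma 3.6 (breaking ties).** Start from a non-resting instance with a generic $n\times m$ game. Lebesgue-almost every schedule of length $L$ ends at a non-resting instance. If $L\ge n+m$, almost every such schedule ends with no ties in $Ay$ or $B^Tx$.

We measure progress by $\Phi=\Phi_1+\Phi_2$, where

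$$\Phi_1=\max_{i,i'\in I}\log\frac{x_i\,x^*_{i'}}{x_{i'}\,x_i^*}+\sum_{l\notin I}\sum_{i\in I}\frac{x_l}{x_i},$$

and $\Phi_2$ is defined in the same way from $y$. In a fixed game, $\Phi\to0$ implies $(x,y)\to(x^*,y^*)$. A finite schedule is *$\varepsilon$-good* for an instance if $\Phi$ stays strictly below its initial value plus $\varepsilon$, and ends strictly below $\varepsilon$.

**Proposition 3.7 (one block).** Let $\Theta$ be a compact set of generic games on which the supports of $f$ are locally constant. Let $\mu$ be a probability measure on non-resting instances with games in $\Theta$. For every $\varepsilon>0$, some nonempty finite schedule with rates in $(-\varepsilon,\varepsilon)$ is $\varepsilon$-good with $\mu$-probability greater than $1-\varepsilon$.

A minimax argument turns this into a random block that is likely to be good for every instance in a compact set. Theorem 2.6 follows by concatenating such blocks.

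## 4. Nonnegative Learning Rates

A clock needs separate rates for the two players. In a zero-sum game with an interior NE, $\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y)$ is convex in $(p,q)$ and has zero derivative along $(Ay,-A^Tx)$. A common rate of either sign therefore never decreases it, as in Bailey and Piliouras (2018).

Negative rates are needed as well, even by a fully informed policy. Our example is a variant of the game of Shapley (1964), in which Daskalakis et al. (2010) proved that MWU fails for particular choices of rates. The statement below covers all bounded nonnegative rates, including those of WoLF type. Let $\delta(x,y)=\max Ay-x^TAy+\max B^Tx-x^TBy$ be the total best response gap.

**Theorem 4.1 (information cannot replace negative rates).** Let every entry of $(A,B)$ be within $1/100$ of the corresponding entry of

$$A_0=-\begin{pmatrix}1&4&0\\0&1&4\\4&0&1\end{pmatrix},\qquad B_0=-\begin{pmatrix}0&4&1\\1&0&4\\4&1&0\end{pmatrix}.$$

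For every $H>0$ there is a nonempty open set of starts from which every schedule with rates in $[0,H]$ has $\delta(x^t,y^t)\ge1/25$ for all $t$.

## 5. Conclusion and Future Research

In generic bimatrix games, two learning rates fixed in advance can make MWU converge and can determine its limit. Information about the game is unnecessary for this, while negative rates are necessary. Three questions remain open. **(1)** How many iterations does the signature save over a clock? **(2)** Can one deterministic schedule serve every generic instance? **(3)** Does the characterization extend to non-generic games, to more players, or to rules that are not strategic?

## References

Agrachev, A., Baryshnikov, Y., and Sarychev, A. Ensemble controllability by Lie algebraic methods. *ESAIM: COCV*, 22, 2016.

Bailey, J. P. and Piliouras, G. Multiplicative weights update in zero-sum games. *EC*, 2018.

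Biggar, O., Papadimitriou, C., and Piliouras, G. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.

Bowling, M. and Veloso, M. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136, 2002.

Cheung, Y. K. and Piliouras, G. Chaos, extremism and optimism: Volume analysis of learning in games. *NeurIPS*, 2020.

Daskalakis, C., Frongillo, R., Papadimitriou, C., Pierrakos, G., and Valiant, G. On learning algorithms for Nash equilibria. *SAGT*, 2010.

Germano, F. and Lugosi, G. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60, 2007.

Hadiji, H. and Sachs, S. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.

Harsanyi, J. C. and Selten, R. *A General Theory of Equilibrium Selection in Games*. MIT Press, 1988.

Hart, S. and Mas-Colell, A. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93, 2003.

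Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Li, J.-S. and Khaneja, N. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54, 2009.

Nash, J. Non-cooperative games. *Annals of Mathematics*, 54, 1951.

Shapley, L. S. Some topics in two-person games. In *Advances in Game Theory*, 1964.

Shugart, H. and Altschuler, J. M. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Toonsi, S. A. and Shamma, J. S. Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do. arXiv:2304.04282, 2023.

Vadori, N., Savani, R., Spooner, T., and Ganesh, S. Consensus multiplicative weights update: Learning to learn using projector-based game signatures. *ICML*, 2022.

Vlatakis-Gkaragkounis, E.-V., Flokas, L., Lianeas, T., Mertikopoulos, P., and Piliouras, G. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

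Zhang, H., Du, S., and Dong, R. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.

## Appendix A. Background

**Blackwell's theorem** (Kechris, 1995, Section 14). Let $E_1,E_2,\dots$ be Borel subsets of a standard Borel space. Suppose a real Borel function takes equal values at any two points that belong to exactly the same sets $E_k$. Then it is measurable for the $\sigma$-algebra that they generate.

**Baire one maps** (Kechris, 1995, Section 24). A map from a separable metric space to $\mathbb R^d$ is a pointwise limit of continuous maps if and only if the preimage of every open set is a countable union of closed sets.

**Minimax** (Sion, 1958). Let $P,Q$ be compact convex subsets of topological vector spaces. If $F(\mu,\pi)$ is affine in each variable, lower semicontinuous in $\mu\in P$ and continuous in $\pi\in Q$, then $\min_\mu\max_\pi F=\max_\pi\min_\mu F$.

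## Appendix B. Proofs

### Proof of Lemma 2.2

Condition (G1) fails exactly when there are $k\ge1$ columns, and a forest with $k$ edges on the rows, for which the $k\times k$ matrix of differences $M_{ij}-M_{i'j}$ along the edges is singular. Differences along a forest are independent variables, so these finitely many determinants are nonzero polynomials. Condition (G2) excludes finitely many hyperplanes. This proves the first claim.

For any set $T$ of rows with $|T|\le|J|+1$, the map $\mathbb R^J\to\mathbb R^T/\mathbb R\mathbf1$ induced by $A$ is onto. Indeed, by (G1), its restriction to any $|T|-1$ columns is injective.

For (a), take $T=\mathrm{BR}_1(w)$ and $J=\operatorname{supp}w$, so that $|T|\le|J|$ by (G1). Choose $u\in\mathbb R^J$ with $[Au]_T=e_i$ modulo constants, and normalize $w+su$ for small $s>0$.

For (b), we have $|I|\le|\mathrm{BR}_1(y^*)|\le|J|\le|\mathrm{BR}_2(x^*)|\le|I|$, so equality holds throughout. The surjection $\mathbb R^J\to\mathbb R^I/\mathbb R\mathbf1$ then has a one-dimensional kernel. This kernel is spanned by $y^*\notin\mathcal Z_J$. ∎

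### Proof of Proposition 2.5

Let $\Gamma$ be the finite group of isomorphisms of a game with itself. The set of best responses to a $\Gamma$-fixed profile on $(R,C)$ is convex and $\Gamma$-invariant, so it contains a fixed profile. Kakutani's theorem gives a $\Gamma$-fixed NE, as for the symmetric equilibria of Nash (1951).

For each ordering of $R$ and $C$, record the best response regions of the successive actions, each as the lexicographically sorted list of its vertices. Choose an ordering with lexicographically least record. Among the finitely many $\Gamma$-fixed equilibria of largest support size, select the lexicographically first in this ordering.

Two minimizing orderings differ by an element of $\Gamma$. Hence the rule is well defined and respects isomorphisms. It is semialgebraic for each size, and therefore Baire one. A completely mixed NE is the only NE with its supports, so it is $\Gamma$-fixed and is selected. ∎

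### Proof of Lemma 3.2

**Step 1 (a criterion).** Suppose that for every compact $K\subset O$, every $\eta>0$, either sign and all sufficiently small $s>0$, there is a schedule with the following properties. Its rates lie in $[-\eta,\eta]$, it sends each $\zeta\in K$ to within $\eta s$ of $\zeta\pm sV(\zeta)$, and its iterates stay within $\eta$ of $\zeta$. Then $V$ is trackable.

To see this, apply the hypothesis on a compact neighborhood of the flow lines, where $V$ has some Lipschitz constant $L$. Repeat the schedule $N$ times with $s=|T|/N$. The errors satisfy $d_{k+1}\le(1+Ls)d_k+\eta s+Cs^2$, so $d_k\le(\eta+Cs)|T|e^{L|T|}$. For small $\eta$ and $s$, the iterates remain in the neighborhood and have the required accuracy.

**Step 2 (part (a)).** A finite concatenation of trackable flows can be tracked. Track each later flow on a compact neighborhood of its starting points, and the earlier flows accurately enough to land there. Uniformly on compact sets,

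$$e^{sV}e^{sU}=\mathrm{Id}+s(U+V)+O(s^2),$$
$$e^{-\sqrt sV}e^{-\sqrt sU}e^{\sqrt sV}e^{\sqrt sU}=\mathrm{Id}+s[U,V]+O(s^{3/2}).$$

Scalar multiples are trackable by definition, so Step 1 gives sums and brackets. If $U$ is trackable and $\|U-V\|\le\eta/3$ on $K$, then $e^{\pm sU}$ is within $2\eta s/3$ of $\mathrm{Id}\pm sV$ on $K$ for small $s$. Step 1 therefore gives limits too.

**Step 3 (part (b)).** The rates $(\pm s,0)$ and $(0,\pm s)$ give $X$ and $Y$. The three steps $(0,b)$, $(a,-b)$, $(-a,0)$ return $q$ to its initial value and add

$$aA\big[\sigma(q+bB^Tx)-\sigma(q)\big]$$

to $p$. With $b=\sqrt s$ and $a=\pm\sqrt s$, the total displacement is $\pm sZ+O(s^{3/2})$.

**Step 4 (part (c)).** Let $\Lambda$ be a continuous linear functional on the continuous fields on $K$ that annihilates all trackable fields. Every derivative of $V_t$ at $t=0$ is an iterated bracket of $U$ and $V_0$. So the analytic function $\Lambda(V_t)$ vanishes identically. By Hahn–Banach, $V_t|_K$ is a uniform limit of trackable fields, and (a) applies. ∎

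### Proof of Lemma 3.4

The function $t\mapsto\sigma(p+t\alpha)$ is holomorphic on the strip $|\operatorname{Im}t|\,\|\alpha\|_\infty<\pi/2$, where its denominator has positive real part. So all the families below satisfy the analyticity condition of Lemma 3.2(c).

We first show, by induction on formulas, that $(Aw,0)$ and $(0,B^Tz)$ are trackable for $w\in\operatorname{span}\mathcal Y$ and $z\in\operatorname{span}\mathcal X$. Linear combinations are handled by intersecting domains.

**Step 1 (rule R1).** Suppose $U=(0,B^Tz)$ is trackable. Since $z$ is locally constant, $DU=0$. The family $X_t=(A\sigma(q+tB^Tz),0)$ satisfies $\partial_tX_t=[U,X_t]$ and $X_0=X$. Hence $X_1$ is trackable.

**Step 2 (rule R2).** Suppose $U=(\alpha,0)$ is trackable, where $\alpha=Aw$ has no ties, and let $i=\arg\max\alpha$. Put

$$b_t=B^T\sigma(p+t\alpha),\qquad Y_t=\big(-t\,D_q\alpha\,b_t,\ b_t\big).$$

Since $\alpha$ does not depend on $p$, we have $\partial_tb_t=D_pb_t\,\alpha$, and so

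$$[U,Y_t]=\big(-t\,D_q\alpha\,\partial_tb_t-D_q\alpha\,b_t,\ \partial_tb_t\big)=\partial_tY_t.$$

Also $Y_0=Y$, so every $Y_t$ is trackable.

As $t\to\infty$, $b_t\to B^Te_i$ exponentially fast, uniformly on compact sets. Therefore $N=(D_q\alpha\,B^Te_i,0)=-\lim Y_t/t$ is trackable. So is $\lim(Y_t+tN)=(0,B^Te_i)$. This completes the induction.

**Step 3 (the Hessian fields).** Apply Lemma 3.2(c) with $U=(0,B^Tz)$ to the family $(AS(q+tB^Tz)B^T\sigma(p),0)$, which starts at $Z$. Then apply it with $U=(Aw,0)$ to the family $(AS(q+B^Tz)B^T\sigma(p+tAw),0)$. In both cases the term $DU\,V_t$ vanishes, and the required differential equation holds. ∎

### Proof of Proposition 3.5

Bars denote closure in $\nu$-probability, and statements about $\omega$ hold almost surely. By continuity, (R1) extends to $\bar{\mathcal X},\bar{\mathcal Y}$, and the fields (2) belong to $\mathcal W$ for all $w\in\operatorname{span}\bar{\mathcal Y}$ and $z\in\operatorname{span}\bar{\mathcal X}$.

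We repeatedly use the following fact and its analogue for $B^T$.

> (∗) If $Aw_0$ almost surely has no ties, then the same holds for $A\sum_{k=0}^Lc_kw_k$, for Lebesgue-almost every $c$ with sum one.

Indeed, for almost every $\omega$ the bad $c$ lie in finitely many proper affine subspaces, and Fubini's theorem applies.

**Step 1 (selectors).** A *row selector* is a function $i=\mathrm{BR}_1(w)$, where $w\in\bar{\mathcal Y}$ and $Aw$ has no ties. By (∗) with $w_0=y$, we can approximate $w$ by members of $\mathcal Y$ whose images under $A$ have no ties. Hence $e_i\in\bar{\mathcal X}$.

A *column selector* is a function $j=\mathrm{BR}_2(z)$, where $z\in\bar{\mathcal X}$ and $B^Tz$ has no ties. Then $e_j=\lim_{t\to\infty}\sigma(q+tB^Tz)\in\bar{\mathcal Y}$.

One row selector is $i_0=\mathrm{BR}_1(y)$. By (G1), $B^Te_{i_0}$ has no ties.

**Step 2 (conditional instructions).** Let $\mathcal V=\bar{\mathcal Y}-y$. This is the closed linear span of the functions $\sigma(q+B^Tz)-y$, for $z\in\operatorname{span}\mathcal X$.

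Let $\mathcal F$ be the class of events $E$ with $1_E\mathcal V\subset\mathcal V$. It contains the null sets and is closed under complements, finite intersections and monotone limits, so it is a $\sigma$-algebra. Approximation by simple functions gives $g\mathcal V\subset\mathcal V$ for every real $\mathcal F$-measurable $g$. We show that $\mathcal F$ contains four kinds of events.

*(i) The event $\{i=i'\}$, for row selectors $i,i'$.* Put $d=B^T(e_i-e_{i'})$. Where $i\ne i'$, it has a unique largest entry by (G2). Hence, as $t\to\infty$,

$$\sigma(q+B^Tz+td)-\sigma(q+td)\ \longrightarrow\ 1_{\{i=i'\}}\big(\sigma(q+B^Tz)-y\big).$$

The left side belongs to $\mathcal V$. So the indicator maps the generators of $\mathcal V$, and hence all of $\mathcal V$, into $\mathcal V$.

*(ii) The event $\{i\in\mathrm{BR}_1(w)\}$, for a row selector $i$ and $w\in\bar{\mathcal Y}$.* Let $w'$ define $i$. By (∗), there are $s_k\downarrow0$ in $(0,1)$ such that each $\mathrm{BR}_1((1-s_k)w+s_kw')$ is a row selector. The event holds exactly when all these selectors equal $i$.

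*(iii) The event $\{j=j'\}$, for column selectors $j,j'$.* It holds exactly when $i_0\in\mathrm{BR}_1(y+t(e_j-e_{j'}))$ for all integers $t$. Indeed, this condition makes $i_0$ both maximize and minimize $A(e_j-e_{j'})$, which forces $j=j'$ by (G2).

*(iv) The event $\{j\in\mathrm{BR}_2(z)\}$, for a column selector $j$ and $z\in\bar{\mathcal X}$.* Repeat the argument for (ii), using (iii).

**Step 3 (listing the actions).** The vectors $y^{(k)}=\sigma(q+kB^Te_{i_0})$, $0\le k<m$, form a basis of $\mathbb R^m$ by the Vandermonde determinant. Their affine combinations therefore give all signed strategies.

For each $L$, use (∗) to choose a countable dense set of coefficient vectors whose affine combinations of $y^{(0)},\dots,y^{(L)}$ define row selectors. List all these selectors as $i_0,i_1,\dots$. By Lemma 2.2(a), their values include every row that is a best response to some signed strategy.

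Do the same with affine combinations of $e_{i_0},\dots,e_{i_L}$, to obtain column selectors $j_0,j_1,\dots$. Their values include every best response to a signed strategy on the listed rows. In particular, all rationalizable actions are listed.

**Step 4 (decoding the equilibrium).** Restrict to a Borel set of measure one on which the listed selectors are Borel and Step 3 holds. Consider the countably many events

$$i_r=i_s,\qquad j_r=j_s,\qquad i_r\in\mathrm{BR}_1\Big(\sum_sc_se_{j_s}\Big),\qquad j_r\in\mathrm{BR}_2\Big(\sum_sc_se_{i_s}\Big), \tag{4}$$

where $c$ is rational, finitely supported and has sum one. They belong to $\mathcal F$ by Step 2.

They also determine the last two relations for real $c$. By Lemma 2.2(a), such a relation holds at $c\in\mathbb R^{L+1}$ exactly when $c$ is a limit of rational vectors in $\mathbb R^{L+1}$ at which it holds.

Suppose that $\omega,\omega'$ belong to the same events (4). Then $i_r(\omega)\mapsto i_r(\omega')$ and $j_r(\omega)\mapsto j_r(\omega')$ are bijections between the listed actions, and they preserve best responses to signed strategies on those actions. They restrict to an isomorphism, so they carry the selected equilibrium to the selected equilibrium.

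They also carry the vectors $v_i$ to their counterparts. This is because $v_i$ is the only unit vector $v\in\mathcal Z_J$ with $\mathrm{BR}_1(y^*-sv)=I\setminus\{i\}$ for all small $s>0$.

Enumerate all pairs of finite lists drawn from $(i_r)$ and $(j_r)$. Partition the space into events $E$ according to the first pair that lists $I$ and $J$ without repetition. On $E$, let $o$ be the first row in that list. For $i\in I\setminus\{o\}$, put

$$w_i=y^*-\frac1N\sum_{l\in I\setminus\{i,o\}}v_l,$$

where $N$ is the least positive integer for which $\mathrm{BR}_1(w_i)=\{i,o\}$.

The indicator of $E$, and the coordinates on $E$ of $x^*,y^*,v_i,w_i$ in the chosen lists, are Borel functions determined by (4). By Blackwell's theorem they are $\mathcal F$-measurable. Expanding in the vectors $e_{j_r}\in\bar{\mathcal Y}$, we obtain

$$1_E(y^*-y),\quad 1_Ev_i,\quad 1_E(w_i-y)\ \in\ \mathcal V. \tag{5}$$

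**Step 5 (feedback on $p$).** Fix $E$ and a selector $i$ in its row list other than the first one, $o$. Let $w'\in\bar{\mathcal Y}$ define $o$, and put $w=w'+1_E(w_i-w')$. Then $w\in\bar{\mathcal Y}$ by (5) and Step 2. As $t\to\infty$, locally uniformly in $p$,

$$\sigma(p+tAw)-\sigma(p+tAw')\ \longrightarrow\ \phi(p)\,(e_i-e_o),\qquad \phi(p)=1_E\,\frac{x_i}{x_i+x_o}.$$

Put $d=B^T(e_i-e_o)$. Subtracting two Hessian fields in (2) and passing to the limit gives

$$\phi\,AS(q+B^Tz)\,d\in\mathcal W\qquad\text{for all }z\in\operatorname{span}\bar{\mathcal X}.$$

Replace $z$ by $z+t(e_i-e_o)$. The field becomes $\phi\,A\,\partial_t\sigma(q+B^Tz+td)$. Integrate over $t\in[0,T]$ by Riemann sums, and let $T\to\infty$. This yields

$$\phi\,A\big(e_{\arg\max d}-\sigma(q+B^Tz)\big)\in\mathcal W.$$

Subtracting this from the case $z=0$ shows that $\phi Av\in\mathcal W$ for every generator $v$ of $\mathcal V$. The same then holds for all $v\in\mathcal V$, and in particular for $1_Ev_i$.

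We also have $A\mathcal V\subset\mathcal W$. By (5) and Step 2, it follows that $1_E(V-\kappa Ay)\in\mathcal W$. Summing over the countable partition and adding $\kappa Ay$ gives $V\in\mathcal W$. ∎

### Proof of Lemma 3.6

After $L$ steps, $Ay$ and $B^Tx$ are analytic functions of the rates. Partition the rows into blocks on which the entries of $Ay$ are identical as functions, and call this partition $P_L$. Define $Q_L$ likewise for the columns. For almost every schedule, these are exactly the level sets of the two vectors.

Appending a zero step shows that the partitions refine as $L$ grows. At a non-resting start, $|P_0||Q_0|>1$, which proves the first claim.

There is an $L<n+m$ with $P_{L+1}=P_L=:P$ and $Q_{L+1}=Q_L=:Q$. Take a schedule of length $L$ that ends with level sets $P,Q$, and append the step $(0,t)$. For every $t$, the vector

$$\sum_jy_j\,e^{t[B^Tx]_j}\,Ae_j$$

is constant on the blocks of $P$. Distinct exponentials are linearly independent, so the same is true of $\sum_{j\in D}y_jAe_j$ for each block $D\in Q$.

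By (G1), $n-|P|\le|D|-1$. Summing over $D$, and then exchanging the players, gives

$$|Q|\,(n-|P|)\le m-|Q|,\qquad |P|\,(m-|Q|)\le n-|P|.$$

Since $|P||Q|>1$, these inequalities force $|P|=n$ and $|Q|=m$. ∎

### Proof of Proposition 3.7

By Lemma 2.2(b), $f$ is continuous on $\Theta$. So $\Phi_1$ and $\Phi_2$ are continuous on the instances over $\Theta$. Put $\gamma=\varepsilon/6$.

**Step 1 (the ideal flow).** Assume first that $Ay$ has no ties $\mu$-almost surely, and let $\nu$ be the law of $(A,B,q)$.

On $\Theta$, the sum in (3) is bounded. The gaps $[Ay^*]_i-[Ay^*]_l$, for $i\in I$ and $l\notin I$, are bounded below by a positive constant. Choose $\kappa$ so that $\dot p_l-\dot p_i\le-1$ along $V$ for all such pairs. The second term of $\Phi_1$ then decreases to zero.

For $i\in I$, let $r_i=p_i-p_o$ and $r_i^*=\log(x_i^*/x_o^*)$. With $\ell$ the logistic function, (3) gives

$$\dot r_i=\lambda_i\big(\ell(r_i^*)-\ell(r_i)\big)\qquad(i\ne o).$$

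Each $r_i-r_i^*$ tends monotonically to zero, and $r_o-r_o^*=0$. The first term of $\Phi_1$ is the largest of these numbers minus the smallest, so it also decreases to zero. The function $\Phi_2$ is constant along the flow.

**Step 2 (imitating it).** Choose $T$ so that $\Phi_1<\gamma/2$ at time $T$ with probability greater than $1-\gamma$. By Proposition 3.5, there are finite linear combinations $V^k$ of the fields (2) that converge to $V$ almost surely, locally uniformly in $p$.

For fixed $\omega$, all these fields are bounded and Lipschitz in $p$. By Grönwall's inequality, their trajectories converge uniformly on $[0,T]$. Hence, for some $k$, the following holds with probability greater than $1-\gamma$: along $V^k$, the function $\Phi_1$ stays below its initial value plus $\gamma/2$ and ends below $\gamma/2$.

Choose a compact subset of this event, inside the domain of $V^k$, that still has probability greater than $1-\gamma$. Track $V^k$ on it by Lemma 3.4. By uniform continuity, we obtain a schedule with arbitrarily small rates such that, with probability greater than $1-\gamma$, both $\Phi_1$ and $\Phi_2$ stay below their initial values plus $\gamma$, and $\Phi_1$ ends below $\gamma$.

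The symmetric statement holds for player 2 when $B^Tx$ has no ties.

**Step 3 (assembling the block).** Sizes are bounded on $\Theta$. By Lemma 3.6 and Fubini's theorem, any schedule can be padded with zeros and perturbed arbitrarily little so that it almost surely ends without ties. By Fatou's lemma, a small enough perturbation preserves the strict probability bound of Step 2.

For general $\mu$, run three phases:

1. a perturbed zero schedule;
2. a perturbed schedule from Step 2 for player 1;
3. a schedule from Step 2 for player 2.

Choose each phase for the distribution produced by the preceding ones. With probability greater than $1-3\gamma$, each of $\Phi_1,\Phi_2$ rises by less than $\gamma$ in each phase, and at the end $\Phi_1<2\gamma$ and $\Phi_2<\gamma$. The concatenation is then $\varepsilon$-good. ∎

### Proof of Theorem 2.6

**Step 1 (necessity).** The update (1) commutes with permutations of actions, so an implemented rule is label-free.

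Draw the initial strategies uniformly from the simplices. A generic game has at most one interior NE, so the start is almost surely non-resting. By dominated convergence, $\mathbb E(x^t,y^t)$ is continuous in $(A,B)$ and tends to $f(A,B)$. Hence $f$ is Baire one.

**Step 2 (an exhaustion).** Conversely, let $f$ be strategic, label-free and Baire one. By Lemma 2.2(b), the selected NE has supports $I,J$ exactly when the actions in $I,J$ have positive probability and all other actions are strictly suboptimal. These are open conditions on $(A,B,f(A,B))$. So the games with given selected supports form a countable union of compact sets.

Taking finite unions, we obtain increasing compact sets $\Theta_k$ that exhaust the generic games of all sizes, and on each of which the supports are locally constant. Choose increasing compact sets $K_k$ of non-resting instances over $\Theta_k$ that exhaust all non-resting instances with generic games. Put $\varepsilon_k=2^{-k}\min(\eta,1)$.

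**Step 3 (random blocks).** A *noisy schedule* is a finite schedule with independent uniform noise of positive width added to each rate. We construct independent blocks, each a finite mixture of noisy schedules. Suppose the first $k-1$ blocks have been chosen.

For a noisy schedule $s$ with rates in $(-\varepsilon_k,\varepsilon_k)$ and $\zeta\in K_k$, let $G_s(\zeta)$ be the probability that $s$ is $\varepsilon_k$-good after the first $k-1$ blocks have been run from $\zeta$. Being good is an open condition on the rates and on instances over $\Theta_k$. By Fatou's lemma, $G_s$ is lower semicontinuous.

Let $\mu$ be any probability measure on $K_k$. By Lemma 3.6, its image under the first $k-1$ random blocks gives no mass to resting instances. Apply Proposition 3.7 to that image, and add sufficiently small noise. This gives an $s$ with $\int G_s\,d\mu>1-\varepsilon_k$.

These inequalities define an open cover of the weakly compact set of probability measures on $K_k$. Take a finite subcover and apply the minimax theorem. We obtain a mixture $\pi$ with

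$$\sum_s\pi_s\,G_s(\zeta)>1-\varepsilon_k\qquad\text{for every }\zeta\in K_k.$$

This mixture is block $k$.

**Step 4 (convergence).** Concatenate the blocks, and fix a non-resting instance with a generic game. It belongs to $K_k$ for all large $k$. By the Borel–Cantelli lemma, almost surely block $k$ is $\varepsilon_k$-good for all large $k$. Then $\Phi<\varepsilon_k+\varepsilon_{k+1}$ at every iterate of block $k+1$. Thus $\Phi\to0$ along the whole sequence, and $(x^t,y^t)\to f(A,B)$. ∎

### Proof of Corollary 2.7

Replace $\mu$ by an equivalent probability measure. The sets of games with given selected supports are Borel. By inner regularity, there are increasing compact sets $\Theta_k$, with locally constant supports, whose union has full measure.

Steps 3 and 4 above give a clock policy that succeeds almost surely from each non-resting instance over this union. By Fubini's theorem, almost every realization of the policy succeeds from $\mu$-almost every instance. ∎

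### Proof of Theorem 4.1

Label the rows $0,2,4$ and the columns $1,3,5$, with indices modulo 6. Let $w_k$ be the probability of action $k$, and put $s_k=\log w_k$. In $(A_0,B_0)$, action $k$ earns

$$g_k=-w_{k+1}-4w_{k+3}.$$

In $(A,B)$ it earns some $\tilde g_k$ with $|\tilde g_k-g_k|\le0.01$.

Put $M=4H+5$, and let $R_0$ be the region defined by

1. $2s_0-s_2-s_4\ge M$;
2. $2s_1-s_3-s_5\ge M$;
3. $s_1-s_3\ge M$;
4. $w_4\le w_0/2$;
5. $w_2\le w_0$.

It has nonempty interior. Define $R_l$ by adding $l$ to every index. By the symmetry of the formula for $g_k$, it suffices to show that a step maps $R_0$ into $R_0\cup R_1$, and that $\delta\ge1/25$ on $R_0$.

**Step 1 (conditions 1–4 persist).** On $R_0$ we have $w_3<0.01$ and $w_0\ge0.4$. Therefore

$$\begin{aligned}
2g_0-g_2-g_4&=2w_1-7w_3+5w_5\ge1.9,\\
2g_1-g_3-g_5&=5w_0+2w_2-7w_4\ge0.6,\\
g_1-g_3&=4w_0-w_2-3w_4\ge0.6,\\
g_0-g_4&=3w_1-4w_3+w_5\ge0.95.
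\end{aligned}$$

These quantities stay positive with $\tilde g$ in place of $g$. So a step with nonnegative rates preserves conditions 1–4. We also record

$$g_1-g_5=w_0+3w_2-4w_4\ge1-5w_4,\qquad g_2-g_0=w_1+3w_3-4w_5\ge1-5w_5.$$

**Step 2 (if condition 5 fails).** Suppose that $w_2>w_0$ after the step. Then, before the step, $\tilde g_2>\tilde g_0$ and $s_0-s_2\le4H$. Condition 1 gives $s_0-s_4\ge5$, so $w_4<0.01$ and $\tilde g_1>\tilde g_5$. Hence $w_5/w_1$ does not increase.

Moreover, $w_5\le w_1/2$ before the step. Otherwise $w_5>0.33$ and $g_2-g_0<3w_3-2w_5<-0.6$, contradicting $\tilde g_2>\tilde g_0$.

After the step we therefore have $w_5\le w_1/2$. Conditions 2 and 3 give $2s_1-s_3-s_5\ge M$ and $w_3\le w_1$. Since now $s_2>s_0$, both $2s_2-s_4-s_0$ and $s_2-s_4$ are at least $2s_0-s_2-s_4\ge M$. These are the five conditions defining $R_1$.

**Step 3 (the gap).** Consider a point of $R_0$.

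- If $w_4\ge0.1$, then $\delta\ge w_4(\tilde g_0-\tilde g_4)\ge0.093$.
- If $w_4<0.1\le w_5$, then $\delta\ge w_5(\tilde g_1-\tilde g_5)\ge0.048$.
- If $w_5<0.1$, then $\delta\ge w_0(\tilde g_2-\tilde g_0)\ge0.192$.

In every case $\delta\ge1/25$. ∎
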